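\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cond}{\,|\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Du}{\mathcal{D}^u}
\newcommand{\Ds}{\mathcal{D}^s}
\newcommand{\Tp}{\mathcal{T}_p}

\title{Deterministic Gibbs Sampling Can Be as Slow as Monte Carlo}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dynamical Gibbs sampler of Neklyudov, Bondesan and Welling replaces random updates by an ODE flow, and converges at rate $1/T$ on two discrete variables. This paper shows that the advantage over random sampling can vanish with a third variable, even though the sampler is ergodic. For any positive coefficients with irrational ratios, including the recommended square roots of primes, we construct a nonempty open set of discrete three-variable targets on which the error from a random starting point has exact order $1/\sqrt{T}$. On these targets we classify all observables: an explicit small subspace converges at rate $1/T$, and all others satisfy a central limit theorem with positive variance. The slow class contains every coordinate and the indicator of every nontrivial event.
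\end{abstract}

\section{Introduction}

An average of $T$ random samples has error of order $1/\sqrt T$, and the hope of doing better is a main reason to remove randomness from a sampler. \citet{nbw} turn Gibbs sampling into an ODE whose $i$-th velocity is $c_i/p(x_i\cond x_{\setminus i})$, with square roots of primes as the coefficients $c_i$. They prove ergodicity in two dimensions, observe the rate $1/T$ on a discrete two-dimensional target, and ask when this rate holds.

A deterministic sampler can fail for two obvious reasons: it may not be ergodic, or its coefficients may be nearly resonant. One might hope that it beats Monte Carlo once both are excluded, at least for almost every target. We show that it need not.

We make two contributions. First, for any positive coefficients with irrational ratios, we construct an open set of targets on three discrete variables for which the return map of the sampler is uniformly hyperbolic. With enough values per variable, these targets are as close to uniform as we like in total variation. Second, for an open dense subset of them, we determine exactly which observables have zero asymptotic variance. Hyperbolicity yields the upper bound $1/\sqrt T$ by established methods, and this classification yields the matching lower bound. The theorem concerns the targets we construct and makes no claim about other targets.

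\section{Convergence Rates of Dynamical Gibbs Sampling}

Let $p$ be a positive distribution on $\prod_{i=1}^n\{0,\dots,d_i-1\}$. Each state is identified with a unit \emph{cell} of the torus $\prod_i\R/d_i\Z$, and functions of the state are extended as constants on cells. Given $c_1,\dots,c_n>0$, the sampler and its error on an observable $f$ are
\begin{align}
\frac{\dd x_i}{\dd t}=v_i(x)=\frac{c_i}{p(x_i\cond x_{\setminus i})},
\qquad
e_T(f)=\frac1T\int_0^T f(x(t))\,\dd t-\Ex_pf .
\end{align}
The flow preserves $p(x)\,\dd x$. One iteration of the algorithm is one change of cell, so the number of iterations is of order $T$.

A few observables are fast on every target. Define
\begin{align}
\Tp=\bigg\{a+\sum_{i=1}^n\frac{g_i(x_i)}{p(x_i\cond x_{\setminus i})}\;:\;a\in\R,\ \ \sum_{j=0}^{d_i-1}g_i(j)=0\text{ for all }i\bigg\}.
\end{align}

\begin{lemma}\label{lem:fast}
If $f\in\Tp$, then $\Ex_pf=a$ and $e_T(f)=O(1/T)$ from every starting point.
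\end{lemma}
\begin{proof}
The $i$-th summand has mean $\sum_jg_i(j)=0$. It is the time derivative of the periodic function $c_i^{-1}\int_0^{x_i}g_i$.
\end{proof}

For three variables with $d$ values each, $\Tp$ has dimension at most $3d-2$, out of $d^3$. Our main result is that everything else can be slow.

\begin{theorem}[Exact Monte Carlo rate]\label{thm:main}
Let $c_1,c_2,c_3>0$ have pairwise irrational ratios, and let $\varepsilon>0$. For every sufficiently large multiple $d$ of $26$ there is a nonempty open set of positive distributions on $\{0,\dots,d-1\}^3$, all within $\varepsilon$ of uniform in total variation, such that each $p$ in this set has the following properties.
\begin{enumerate}
\item[(a)] The sampler is ergodic, and in fact weakly mixing.
\item[(b)] For every $f\notin\Tp$ there is $\sigma_f>0$ such that $\sqrt T\,e_T(f)$ converges in law to $\mathcal N(0,\sigma_f^2)$ whenever $x(0)$ has a density. For almost every $x(0)$,
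\[
\limsup_{T\to\infty}\sqrt{\frac{T}{2\log\log T}}\;|e_T(f)|=\sigma_f .
\]
\item[(c)] $\Tp$ contains none of the three coordinates of the state and no nonconstant indicator function.
\end{enumerate}
\end{theorem}

When two samplers have the same rate, their constants decide between them.

\begin{corollary}\label{cor:n}
Let $n\ge3$, let $c_1,\dots,c_n>0$ be rationally independent, and let $\varepsilon,\kappa>0$. There are a positive discrete target on $n$ variables, within $\varepsilon$ of uniform in total variation, and an event, such that the sampler is ergodic and estimates the probability of the event with asymptotic variance per iteration at least $\kappa$ times that of independent sampling.
\end{corollary}

Both statements are proved in Section~\ref{sec:final}.

\subsection{An Example: Two Variables and Product Targets}

Three is the smallest number of variables for which Theorem~\ref{thm:main} can hold. Let the $c_i$ be algebraic and rationally independent. By \citet[Corollary~2]{borda}, the time that a linear flow $u+cs$, $0\le s\le S$, spends in an axis-parallel box of $\R^n/\Z^n$ is $S$ times the volume of the box, up to $O(1)$.

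For $n=2$, take the marginal CDFs as coordinates $u$, as \citet{nbw} do, and put $\dd s=p(x_1)p(x_2)p(x)^{-1}\dd t$. Then $\dd u/\dd s=c$. Moreover $Te_T(f)$ is the $s$-integral of $(f-\Ex_pf)\,p(x)/(p(x_1)p(x_2))$, a combination of box indicators with mean zero. Hence $e_T(f)=O(1/T)$ for every $p$ and $f$. The same argument with $s=t$ covers product targets in any dimension, including the uniform one.

\section{Construction of Hyperbolic Targets}

From now on $n=3$ and $d_i=d$.

\subsection{The return map}

All velocities are positive, so every point has a unique forward and backward orbit, even if it lies on a face or a (closed) edge of a cell. Orbits depend continuously on $x(0)$ and $p$. Indeed, a uniform limit of orbits has strictly increasing coordinates. It is therefore inside open cells except at isolated times, and it solves the limiting equation.

Let $\Sigma=\{x_3=0\}$. Its open faces are called \emph{tiles}. Let $F$ be the return homeomorphism of $\Sigma$ and $\tau$ the return time. For a function $g$ of the state put
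\[
\Phi_g(x)=\int_0^{\tau(x)}g(x(t))\,\dd t .
\]
The flux $pv_i=c_ip(x_{\setminus i})$ is the same on both sides of a face normal to the $i$-th axis. Thus $F$ preserves $\mu=p(x_1,x_2)\,\dd x_1\dd x_2$, and $p\,\dd x=c_3\,\dd\mu\,\dd t$.

A sequence of cells and the faces between them defines a \emph{transfer map}, which projects each face plane onto the next along the velocity of the cell. This map is affine and invertible. Its coefficients are rational in $p$ and are defined for every positive $p$, whether or not an orbit follows the sequence.

Let $E\subset\Sigma$ consist of the points whose orbit meets an edge during $[0,\tau]$. The \emph{itinerary} of any other point is the sequence of cells it visits during this time. The points with a given itinerary form an open convex polygon $P$, since the condition is that each crossing point lies in an open face. There are finitely many polygons, and $E$ is the union of their sides. Each of $P$ and $FP$ lies in a tile. Both $F$ and $\Phi_g$ are affine on $P$, so $F^{\pm1}$ and $\Phi_g$ are Lipschitz.

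On $\Sigma$ we use the coordinates $(X,Y)=(x_1/c_1,x_2/c_2)$. Let $A_P$ be the linear part of $F$ on $P$, and set
\[
C^u=\{(\xi,\eta):|\eta|\le|\xi|/2\},\quad
C^s=\{(\xi,\eta):|\xi|\le|\eta|/2\},\quad
\Du=\bigcup_PA_PC^u,\quad
\Ds=\bigcup_PA_P^{-1}C^s .
\]
We want targets with four properties.
\begin{enumerate}
\item[(H1)] Each $A_P$ maps vectors outside $C^s$ into $C^u$ and at least doubles their length. The same holds for $A_P^{-1}$ with the cones exchanged.
\item[(H2)] No segment of $E$ has direction in $\Du$, and no segment of $FE$ has direction in $\Ds$.
\item[(H3)] Every tile contains images $FP$ and $FP'$ such that $A_PC^u$ has positive slopes and $A_{P'}C^u$ has negative slopes.
\item[(H4)] For each $T$, only finitely many orbit arcs of duration in $(0,T]$ begin and end on edges.
\end{enumerate}
The tile boundaries belong to $E$ and to $FE$. By (H2), therefore, $\Du$ and $\Ds$ contain no horizontal or vertical direction. We write $\Du_\pm$ for the two compact sets of directions in $\Du$ with positive and negative slope.

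\subsection{Layered case}

Consider targets
\[
p_0(i,j,k)=d^{-2}\,\pi_k\,a_k(i)\,b_k(j),
\]
where $\pi$ is a probability vector, the profiles $a_k$ and $b_k$ have average $1$, and $\sum_k\pi_ka_k(i)b_k(j)=1$ for all $i,j$. In the layer $k\le x_3<k+1$,
\begin{align}\label{eq:layer}
(\dot X,\dot Y,\dot x_3)\ \propto\ (b_k,\,a_k,\,\gamma_k),\qquad\gamma_k=\frac{c_3}{d\,\pi_k}.
\end{align}
Call the layer \emph{horizontal} if $a_k\equiv1$. Across such a layer $x_2$ increases by $c_2/\gamma_k$ on every orbit. We call this the \emph{advance} of the layer and prescribe it by choosing $\pi_k$. \emph{Vertical} layers are defined by exchanging the first two variables.

Represent the displacement between nearby orbits, modulo the velocity, as $(\xi,\eta,0)$. In a horizontal layer with profile $b$, equation \eqref{eq:layer} shows that this vector changes only when the orbit passes from a row $j$ of the variable $x_2$ to row $j+1$. It then changes by
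\begin{align}\label{eq:shear}
(\xi,\eta)\mapsto\big(\xi+(b(j+1)-b(j))\,\eta,\ \eta\big).
\end{align}
So the layer acts as a horizontal shear of strength $b(\text{exit row})-b(\text{entry row})$.

Strong horizontal and vertical shears compose to a hyperbolic map. The difficulty is that the strength of a shear on a torus must change sign. If several layers change sign at the same place, a perturbation can separate these places and create a strip of weak shear. We prevent this with two blocks whose sign changes are half a row apart and whose strengths cannot cancel.

Let $s(j)=1$ if $j\bmod26<13$, and $s(j)=-1$ otherwise. The \emph{horizontal phase} consists of these $34$ horizontal layers, in order:
\begin{enumerate}
\item[(i)] six layers with profiles $1+\frac12(-1)^ls(j)$, $l=0,\dots,5$, each with advance $13$;
\item[(ii)] one layer with profile $1$ and advance $\frac12$;
\item[(iii)] $26$ layers with profiles $\frac12+13\cdot\mathbf 1[j\equiv l \bmod 26]$, $l=0,\dots,25$, each with advance $13$;
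\item[(iv)] one layer with profile $1$ and advance $\frac12$.
\end{enumerate}
The \emph{vertical phase} is the same list made of vertical layers. Our target $p_0$ begins with $d-68$ layers of equal mass with $a_k=b_k\equiv1$, which we count as vertical. The vertical phase follows, and then the horizontal phase.

The two phases have total mass $O(1/d)$, so for large $d$ the first layers can take the remaining mass. Every profile has average $1$ over the rows, and within each block the profiles average to the constant $1$. Hence $p_0$ has the required form. Its total variation distance from uniform is $O(1/d)$.

\subsection{General case}

We now allow arbitrary small changes of all $d^3$ probabilities.

\begin{lemma}[Robust hyperbolicity]\label{lem:robust}
Properties (H1)--(H3) hold in a neighbourhood of $p_0$.
\end{lemma}
\begin{proof}
Call an itinerary \emph{limiting} if it occurs for targets arbitrarily close to $p_0$. Itineraries have bounded length near $p_0$, so only limiting ones occur in a small neighbourhood. By continuity, each limiting itinerary has a $p_0$-orbit that visits its closed faces in order. We evaluate its transfer map at $p_0$.

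\emph{The shears are strong.} Suppose this orbit enters block (i) of the horizontal phase at $x_2=y$. It enters block (iii) at $y'=y+78+\frac12$. Let $\beta_1$ and $\beta_2$ be the strengths of these blocks along the itinerary. Whatever rows the itinerary uses,
\[
|\beta_1|\le6,\qquad\beta_2\in13\Z .
\]
If $y\notin\Z$, the entry and exit rows in block (i) are determined. Each layer contributes $-s(\lfloor y\rfloor)$, so $\beta_1=\pm6$.

If $y'\notin\Z$, put $j=\lfloor y'\rfloor$. Layer $l$ of block (iii) is entered in row $j+13l$ and left in row $j+13(l+1)$. Only the layers $l\equiv j$ and $l\equiv j+13 \pmod{26}$ contribute, and each contributes $-13(-1)^j$. So $\beta_2=-26(-1)^j$.

At least one of $y,y'$ is not an integer. In either case $\beta=\beta_1+\beta_2$ satisfies $|\beta|\ge6$. Likewise the vertical phase has strength $\alpha$ with $|\alpha|\ge6$.

\emph{(H1).} The linear part sends $(\xi,\eta)$ to $(\xi',\eta')$, where $\eta'=\eta+\alpha\xi$ and $\xi'=\xi+\beta\eta'$. If $|\eta|\le2|\xi|$, then
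\begin{align}\label{eq:cone}
|\eta'|\ge4|\xi|,\qquad|\xi'|\ge5|\eta'|\ge20|\xi| .
\end{align}
The inverse is symmetric. This gives (H1) with room to spare.

\emph{(H2).} Each side of a polygon is carried to an edge by the transfer map of an initial part of its itinerary. It suffices to show that, along a limiting itinerary, the plane spanned by the velocity and a transported vector of $\Du$ never contains a coordinate axis. Here $\Du$ is formed from all limiting itineraries.

In a horizontal layer, the plane spanned by $(\xi,\eta,0)$ and $(b,1,\gamma)$ contains an axis only if $\eta=0$, $\xi=0$ or $\xi=b\eta$. By \eqref{eq:cone}, our vector enters the horizontal phase with $0<|\xi/\eta|\le\frac14$. All profiles take values in $\frac12\Z$. By \eqref{eq:shear}, the ratio $\xi/\eta$ stays finite and outside $\frac12\Z$, which excludes all three cases. The vertical layers are handled in the same way, because vectors of $\Du$ have $0<|\eta/\xi|\le\frac15$. Reversing time treats $\Ds$ and $FE$.

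These are finitely many open conditions on compact sets of directions. Hence (H1) and (H2) hold near $p_0$.

\emph{(H3).} The slope of $(\xi',\eta')$ has the sign of $\beta$. For $y'\notin\Z$ this sign is $-(-1)^{\lfloor y'\rfloor}$. The orbit returns to $\Sigma$ at $x_2=y'+338+\frac12$, so the sign is opposite in the upper and lower halves of every tile. Choose a $p_0$-orbit ending in each half and avoiding edges. Their itineraries still occur near $p_0$.
\end{proof}

The irrationality of the coefficients enters only in the next lemma.

\begin{lemma}[No strips between edges]\label{lem:strips}
In a neighbourhood of $p_0$, property (H4) holds outside a proper algebraic subset.
\end{lemma}
\begin{proof}
Suppose (H4) fails, and lift orbits to $\R^3$. Then infinitely many arcs leave one edge $e$, cross the same open faces, and next meet an edge on the same edge $e'$. The corresponding transfer map therefore satisfies
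\begin{align}\label{eq:lines}
\text{the line of $e$ is mapped onto the line of $e'$.}
\end{align}
By convexity, such arcs fill a strip.

The strip crosses $\Sigma$ at most three times between $e$ and $e'$. Indeed, its first crossing lies in $FE$, so has direction outside $\Ds$. The second has direction outside $C^s$, the third in $C^u$, and all later ones in $\Du$. But the last crossing lies in $E$, where (H2) forbids $\Du$. So only finitely many combinatorial types of strip can occur near $p_0$.

For each type, \eqref{eq:lines} is a system of polynomial equations in $p$. It is enough to show that the system fails for the uniform target. There every transfer map is a projection along $c$, so \eqref{eq:lines} puts $e'$ in the plane through $e$ parallel to $c$. This plane contains only one coordinate direction, so $e'$ is parallel to $e$. Their offset in the other two coordinates $i,j$ is an integer vector, and is nonzero because coordinates increase along orbits. It must be proportional to $(c_i,c_j)$, which is impossible.
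\end{proof}

\section{Classification of Fast Observables}

An observable has zero asymptotic variance when its integral between returns has the form $U\circ F-U$. At first $U$ is only known to be measurable. We show that its graph is covered by two families of straight lines, deduce that the graph lies on a quadric, and then rule out all quadrics except planes.

\subsection{Background}

Let $W^s(x)$ be the set of points of $\Sigma$ that share all future itineraries with $x$. Define $W^u(x)$ in the same way from past itineraries. Both are convex subsets of a tile, called the \emph{stable} and \emph{unstable segments} of $x$. The following facts adapt standard hyperbolic theory. We prove them in Appendix~\ref{app}, because our singular set contains horizontal segments, which lie inside the cone $C^u$.

\begin{lemma}\label{lem:tools}
Assume (H1)--(H4).
\begin{enumerate}
\item[(i)] Almost every $x$ is an interior point of segments $W^s(x)$ and $W^u(x)$, with directions in $\Ds$ and $\Du$. A measurable set is null if and only if it meets almost every stable segment in zero length. The same holds for unstable segments.
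\item[(ii)] If $G$ has full measure, every tile contains three distinct unstable segments such that the stable segments crossing all three at points of $G$ cover positive area.
\item[(iii)] Let $u$ be bounded and measurable, and let $G$ have full measure. If $u(x)=u(y)$ whenever $x,y\in G$ share a stable or unstable segment, then $u$ is a.e.\ constant on each tile.
\item[(iv)] Let $U$ be measurable with values in $\R$ or $\R/\Z$, and let $U\circ F-U=\Phi$ a.e., with $\Phi$ Lipschitz. For $x,y$ in a set of full measure,
\[
U(y)-U(x)=\begin{cases}\sum_{k\ge0}\big(\Phi(F^kx)-\Phi(F^ky)\big)&\text{if }y\in W^s(x),\\[2pt]
\sum_{k\ge1}\big(\Phi(F^{-k}y)-\Phi(F^{-k}x)\big)&\text{if }y\in W^u(x).\end{cases}
\]
\item[(v)] $F$ is weakly mixing. Every Lipschitz $\Phi$ with $\int\Phi\,\dd\mu=0$ equals $M+U\circ F-U$, where $M,U\in L^2(\mu)$ and $(M\circ F^k)_k$ is a martingale difference sequence.
\end{enumerate}
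\end{lemma}

\subsection{Solutions of the coboundary equation}

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume (H1)--(H4). Let $g$ be a function of the state, and suppose that $U\circ F-U=\Phi_g$ a.e.\ for a measurable $U$ with values in $\R$ or $\R/\Z$. Then
\[
g(x)=\sum_{i=1}^3\frac{g_i(x_i)}{p(x_i\cond x_{\setminus i})}
\]
for some functions $g_i$. If $U$ is real-valued, one can take $\sum_jg_i(j)=0$ for each $i$.
\end{theorem}
\begin{proof}
Fix a tile $R$ and a set $G$ of full measure on which parts (i) and (iv) of Lemma~\ref{lem:tools} apply. Let $\Gamma\subset\R^3$ be the graph of $U$ over $G\cap R$. In the case of $\R/\Z$, include all real lifts of each value.

Every term of the series in (iv) is affine in $y$ along the segment concerned. So through each $w\in\Gamma$, lying over a point $x$, there are two lines $\ell^s(w)$ and $\ell^u(w)$ whose points over $G\cap W^s(x)$ and $G\cap W^u(x)$, respectively, belong to $\Gamma$. Each segment has at most countably many such lifted lines.

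\emph{Step 1: a zero--one law.} For a polynomial $q$ on $\R^3$, let $B_q\subset R$ be the projection of $\Gamma\cap\{q=0\}$. On each line, $q$ vanishes identically or has finitely many zeros. By (i), after discarding a null set of $x$,
\begin{align}\label{eq:ruled}
w\in\Gamma\text{ and }q(w)=0\quad\Longrightarrow\quad q\equiv0\text{ on }\ell^s(w)\cup\ell^u(w).
\end{align}
Thus (iii) applies to the indicator of $B_q$. The set $B_q$ is null or has full measure in $R$.

\emph{Step 2: the graph lies on a quadric.} Take three unstable segments as in (ii). By countability, they have lifts $\ell_1,\ell_2,\ell_3$ such that the stable segments with a lift meeting all three cover positive area. Polynomials of degree at most two have ten coefficients, and vanishing on a line imposes three conditions. So some such $q\ne0$ vanishes on $\ell_1\cup\ell_2\cup\ell_3$. It has three distinct zeros on each of those lifted stable lines, and hence vanishes on them. By Step~1, $B_q$ has full measure.

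\emph{Step 3: the quadric is degenerate.} Regard $\{q=0\}$ as a projective quadric. If its rank is $3$, it is a cone, and at most one of its lines passes through any point other than the vertex. This contradicts \eqref{eq:ruled}.

Suppose the rank is $4$, so that the quadric is smooth. We use three classical facts. A plane containing a line of the quadric is tangent to it. A line not on the quadric lies in at most two tangent planes. At most two lines of the quadric pass through any point, so at most two of them are parallel to the $U$-axis.

Call a line in the plane of $R$ \emph{special} if the plane over it, parallel to the $U$-axis, is tangent to the quadric. This is a closed condition. Apart from at most two points, each point of $R$ lies on at most two special lines.

Let $R_+$, $R_-$ and $R_0$ be the sets of points of $R$ on a special line with direction in $\Du_+$, $\Du_-$ and $\Ds$, respectively. They are closed in $R$. By \eqref{eq:ruled}, $R_0$ and $R_+\cup R_-$ have full measure, so both equal $R$. Hence $R_+\cap R_-$ has at most two points. By (H3), both $R_+$ and $R_-$ have positive area. This is impossible, since a rectangle with two points removed is connected.

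So the rank is at most $2$, and the real zeros of $q$ lie in two planes. Apply Step~1 to their linear equations. It follows that $U$ is a.e.\ equal to an affine function on $R$, modulo $1$ where appropriate. We use this affine version on every tile. The equation $U\circ F-U=\Phi_g$ then holds everywhere off $E$.

\emph{Step 4: extension to the cells.} Extend $U$ along orbits by $\dd U/\dd t=g$. A point of an open cell can be reached from the previous visit to $\Sigma$ or, backwards, from the next one. Each choice defines a locally affine function on the open set where the corresponding arc avoids edges. The two functions agree where both are defined.

By (H4), the points where neither is defined lie on finitely many segments. These do not disconnect a three-dimensional cell, so $U$ is affine on the whole cell.

The extension is continuous along almost every orbit. Hence the affine functions of adjacent cells agree on their common face. In particular $\partial_iU$ does not change across faces normal to the other two axes, so it depends only on $x_i$. The identity $g=v\cdot\nabla U$ gives the claim with $g_i=c_i\partial_iU$. If $U$ is real-valued, integrating $\partial_iU$ around the $i$-th circle gives $\sum_jg_i(j)=0$.
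\end{proof}

\subsection{The lower bound}\label{sec:final}

Let $L_p$ be the space of all functions $\sum_ig_i(x_i)\,p(x_{\setminus i})$.

\begin{lemma}\label{lem:generic}
Let $d\ge4$. The set $\{p:p\in L_p\}$ is nowhere dense. So is $\{p:f\in\Tp\}$, for each fixed nonconstant $f$.
\end{lemma}
\begin{proof}
Both sets are semialgebraic, so it suffices to show that they are null. Fix the three pair marginals of $p$. This leaves $(d-1)^3>3d+1$ free parameters and fixes $L_p$, which has dimension at most $3d$. Fubini's theorem settles the first set.

If $f\in\Tp$, then $(f-a)p\in L_p$ with $a=\Ex_pf$. The targets for which $a$ is a value of $f$ lie on finitely many hyperplanes. For the others, $p=\ell/(f-a)$ with $\ell\in L_p$. For fixed pair marginals this family has at most $3d+1$ parameters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $d$ large and a small neighbourhood of $p_0$. Remove the algebraic set of Lemma~\ref{lem:strips}. Remove also the closures of the sets in Lemma~\ref{lem:generic}, for the finitely many $f$ listed in (c). What remains is open and nonempty. Its members satisfy (H1)--(H4), statement (c), and $p\notin L_p$.

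(a) The flow is a suspension of the ergodic map $F$, so it is ergodic. An eigenfunction of frequency $\lambda\ne0$ can be written as $e^{2\pi i(U(x)+\lambda t)}$ in the suspension coordinates $(x,t)$, where $U\circ F-U=\lambda\tau$ modulo $1$. Theorem~\ref{thm:rigid} with $g\equiv\lambda$ would give $p\in L_p$. So the flow is weakly mixing.

(b) Put $g=f-\Ex_pf$. Then $\int\Phi_g\,\dd\mu=0$, and Lemma~\ref{lem:tools}(v) gives $\Phi_g=M+U\circ F-U$. If $M=0$, Theorem~\ref{thm:rigid} gives $f\in\Tp$. Hence
\[
\sigma_f^2:=c_3\int M^2\,\dd\mu>0 .
\]
The number $N(T)$ of returns satisfies $N(T)/T\to c_3$ a.e. Also $U\circ F^k=o(\sqrt k)$ a.e., since $U\in L^2$. Starting from the first visit to $\Sigma$, we get
\begin{align}\label{eq:mart}
T\,e_T(f)=\sum_{k<N(T)}M\circ F^k+o(\sqrt T)\qquad\text{a.e.}
\end{align}
Sums of stationary ergodic $L^2$ martingale differences satisfy the central limit theorem \citep{billingsley}, also under any absolutely continuous initial law \citep{eagleson}, and the law of the iterated logarithm \citep{stout}. The variance in each is $\int M^2\dd\mu$. By Doob's maximal inequality, replacing $N(T)$ with $\lfloor c_3T\rfloor$ changes the sum by $o(\sqrt T)$ in probability. Both claims follow.
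\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:n}]
Take $p$ from Theorem~\ref{thm:main} and a nonconstant indicator $f$. Split every state into $r^3$ equally likely states by dividing each coordinate value into $r$. The orbits become $r\,x(t)$, so $e_T(f)$ and the variance of $f$ under the target are unchanged.

Add $n-3$ independent uniform bits. The new flow is the product of a weakly mixing flow and an ergodic linear flow, so it is ergodic. The distance from uniform is unchanged.

Since $\Ex_pv_i=c_id_i$, the number of iterations per unit time tends a.e.\ to $\nu=\sum_ic_id_i\ge c_1rd$. Apply \eqref{eq:mart} and the argument after it at the time of the $m$-th iteration. As $m\to\infty$, the error times $\sqrt m$ has the limit law $\mathcal N(0,\nu\sigma_f^2)$. Now take $r$ large.
\end{proof}

\section{Related Work}

The closest works are \citet{nbw}, the literature on chaotic Boltzmann machines, and the theory of alternating shears.

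\citet{nbw} define the sampler with general coefficients. They build on the chaotic Boltzmann machines of \citet{cbm}, whose two-element case was analysed by \citet{suzuki}. \citet{montes} studies three binary variables, identifying regular families analytically and unstable regions numerically. We know of no earlier proof of a $1/\sqrt T$ lower bound for an ergodic instance of these samplers. Herded Gibbs, a different deterministic algorithm, attains $1/T$ on fully connected models \citep{herded}. So our bound reflects this particular dynamics and not determinism as such.

Exponential mixing for explicit alternating piecewise linear shears was proved by \citet{msw} and \citet{elm}, and our layered targets borrow this mechanism. We add three things: 1) a realization by Gibbs conditionals with prescribed coefficients; 2) a design that survives every small perturbation of the target; 3) the classification of observables with zero variance.

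We claim no novelty for the methods of the appendix. The growth lemma and the Hopf--Sinai argument come from billiard theory \citep{lw,cm}. Lemma~\ref{lem:tools}(iv) is an argument of \citet{livsic}, and the norms simplify those of \citet{dl}.

\section{Conclusion}

With algebraic, rationally independent coefficients, dynamical Gibbs sampling converges at rate $1/T$ on every positive discrete target with two variables. With three variables there is an open set of targets on which it is ergodic and estimates every nontrivial probability at exactly the Monte Carlo rate. Thus ergodicity and good arithmetic together cannot guarantee a faster rate, even for almost every target.

Several questions remain. Our variables take many values: does the same lower bound hold for Ising models? Our examples with more than three variables are products: do open sets exist there too? Finally, how large is the set of slow targets?

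\appendix
\section{Proofs}\label{app}

Here we prove Lemma~\ref{lem:tools}. Rescale $(X,Y)$ so that tiles have diameter at most $1$. Constants $C$ may depend on the target and on a fixed function under study, and $C_m$ may also depend on $m$. Properties (H1) and (H2) are symmetric under time reversal, so each estimate below has a reversed version. Put
\[
E_m^+=\bigcup_{0\le k<m}F^{-k}E,\qquad E_m^-=\bigcup_{0\le k<m}F^{k}(FE).
\]
Both are finite unions of segments.

\subsection{Growth lemma}

Call a segment $W$ \emph{admissible} if its direction is in $\Du$ and its length $|W|$ is at most $1$. By (H1), (H2) and induction, $W$ meets $E_m^+$ in finitely many points. These cut it into pieces $W_i$ on which $F^m$ is affine. The images are admissible and are stretched by factors $\Lambda_i\ge2^m$. In particular, admissible directions make an angle at least $1/C_m$ with the segments of $E_m^+$.

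\begin{lemma}\label{lem:growth}
For each $m\ge1$ there is $\delta_m>0$ such that there are at most $Cm$ pieces when $|W|\le\delta_m$. Moreover $Z_m(W):=\sum_i\Lambda_i^{-1}\le C$ for all $m$ and all admissible $W$.
\end{lemma}
\begin{proof}
Near any point, $E$ is a union of at most $C$ rays. The same is true of $F^{-k}E$, because $F^k$ is a piecewise affine homeomorphism. So $E_m^+$ is locally a union of at most $Cm$ rays, and $W$ meets each at most once. Compactness gives $\delta_m$.

Fix $m$ with $Cm2^{-m}\le\frac12$. Cutting $W$ into short segments gives $Z_m(W)\le\frac12(1+|W|/\delta_m)$. Apply this to the pieces of $F^kW$ to get $Z_{k+m}(W)\le\frac12Z_k(W)+1/(2\delta_m)$. Hence $Z_k(W)$ is uniformly bounded.
\end{proof}

\subsection{Stable and unstable segments: parts (i) and (ii)}

Define
\[
r^s(x)=\inf_{k\ge0}2^k\,\mathrm{dist}(F^kx,E),\qquad r^u(x)=\inf_{k\ge0}2^k\,\mathrm{dist}(F^{-k}x,FE).
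\]
Suppose $r^s(x)>0$. The nested cones $(DF^k(x))^{-1}C^s$ share a direction, which $DF^k(x)$ contracts by at least $2^k$. So $W^s(x)$ extends at least $r^s(x)$ on both sides of $x$ in this direction. Any difference of two points of $W^s(x)$ lies in $C^s$, since otherwise its iterates would be unbounded. The convex set $W^s(x)$ is therefore a segment.

For every $m\ge0$ and every admissible $W$,
\begin{align}
\mu\{x:\mathrm{dist}(F^kx,E)\le2^{-k}\epsilon\text{ for some }k\ge m\}&\le C2^{-m}\epsilon,\label{eq:tail}\\
\mathrm{length}\{x\in W:r^s(x)\le\epsilon\}&\le C\epsilon.\label{eq:leaf}
\end{align}
The first bound follows from invariance of $\mu$. For the second, (H2) shows that each piece of $F^kW$ meets the $2^{-k}\epsilon$-neighbourhood of $E$ in length at most $C2^{-k}\epsilon$. Pull back, use $Z_k(W)\le C$, and sum over $k$. In particular $r^s,r^u>0$ a.e.

Distinct stable segments are disjoint, so the horizontal gap between two of them is an affine function of $Y$ without zeros. Suppose both extend over an interval $I'$ whose interior contains the compact interval $I$. Then the gap varies over $I$ by a factor depending only on $I$ and $I'$. The factor is at most $2$ when $I$ is the middle third of $I'$.

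Taking rational intervals gives countably many bi-Lipschitz charts that make the stable segments parallel. Fubini's theorem in these charts proves (i). The charts also show that sliding along stable segments, from one admissible segment to another, preserves sets of zero length.

Given $G$ of full measure, call $x\in G$ \emph{typical} if $r^s(x),r^u(x)>0$ and almost every point of $W^s(x)$ and $W^u(x)$ is in $G$. By (i), almost every point is typical. We claim that there is a constant $D$ with the following property.
\begin{quote}
$(\ast)$ Let two or three typical points be within $\delta$ of each other and have $r^u>D\delta$. Then a family of stable segments of positive area crosses all their unstable segments at points of $G$.
\end{quote}
Indeed, these unstable segments are graphs over an $X$-interval of length $D\delta$ centred at the first point. Over its middle third their vertical gaps are at most $4\delta$. A point of the first segment over the middle quarter, with $r^s>10\delta$, has a stable segment that crosses the others. By \eqref{eq:leaf}, such points have positive length when $D$ is large. Since sliding preserves zero length, almost all crossings are in $G$.

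For small $\epsilon$, the typical points of a tile with $r^u>\epsilon$ have positive area. They include three arbitrarily close points on distinct unstable segments. So $(\ast)$ proves (ii).

\subsection{Local constancy: part (iii)}

Let $x,y$ be typical, with $|x-y|\le\delta$ and $u(x)\ne u(y)$. By $(\ast)$ and its reversed version, one of them has $r^u\le D\delta$ and one has $r^s\le D\delta$. Fix $m$. By \eqref{eq:tail}, there are two possibilities. Either $x$ or $y$ lies in a set of area $C2^{-m}\delta$, or $x$ is within $C_m\delta$ of both $E_m^+$ and $E_m^-$.

A point of $E_m^+\cap E_m^-$ inside a tile lies on an arc of bounded duration joining two edges. By (H4) there are finitely many such points. So in a compact subset $K$ of a tile, the second possibility covers area $O(\delta^2)$, with a constant depending on $m$ and $K$. Letting $\delta\to0$ and then $m\to\infty$ gives
\[
\delta^{-3}\int_{|h|\le\delta}\int_K|u(x+h)-u(x)|\,\dd x\,\dd h\longrightarrow0 .
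\]
For a standard mollifier $\rho_\delta$, the left side bounds $\|\nabla(u*\rho_\delta)\|_{L^1(K)}$ up to a constant. Thus the distributional gradient of $u$ vanishes on the tile.

\subsection{Measurable solutions: part (iv)}

By Lusin's theorem, $U$ is uniformly continuous on increasing compact sets $K_j$ with $\mu(K_j)\to1$. By Birkhoff's theorem, for almost every point the forward and backward frequencies of visits to $K_j$ tend to $1$ as $j\to\infty$. Two such points on one stable segment visit some $K_j$ simultaneously infinitely often. So $U(F^kx)-U(F^ky)\to0$ along a subsequence. Summing $U\circ F-U=\Phi$ along both orbits gives the first formula, whose series converges geometrically. The second formula is symmetric.

\subsection{Mixing and the martingale decomposition: part (v)}

\textbf{Weak mixing.} Let $u$ be an invariant indicator or an eigenfunction of modulus one. By (iv) with constant $\Phi$, and then (iii), $u$ is constant on each tile. Its discontinuity set is a union of tile sides and is invariant under the homeomorphism $F$. But $F$ takes horizontal segments to directions in $\Du$, and $F^{-1}$ takes vertical segments to directions in $\Ds$. No tile side has such a direction. So the set is empty and $u$ is constant. This proves ergodicity and then weak mixing.

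\medskip\noindent\textbf{Three norms.} For Lipschitz $\phi$, with suprema over admissible $W$ and $h\ne0$, put
\[
|\phi|_0=\sup_W\Big|\int_W\phi\Big|,\qquad
|\phi|_1=\sup_W|W|^{-1/2}\Big|\int_W\phi\Big|,\qquad
|\phi|_2=\sup_h|h|^{-1/4}|\phi(\cdot+h)-\phi|_0 ,
\]
and $\|\phi\|=|\phi|_1+|\phi|_2$. Note that $|\phi|_0\le|\phi|_1$. In the next three displayed bounds the constants do not depend on $\phi$. Since $\int_W\phi\circ F^m=\sum_i\Lambda_i^{-1}\int_{F^mW_i}\phi$, Lemma~\ref{lem:growth} gives
\begin{align}\label{eq:zero}
|\phi\circ F^m|_0\le C|\phi|_0\qquad\text{for all }m.
\end{align}
If $|W|\le\delta_m$, the sum has at most $Cm$ terms, each at most $\Lambda_i^{-1/2}|W|^{1/2}|\phi|_1$. For longer $W$ use \eqref{eq:zero}. Hence
\begin{align}\label{eq:one}
|\phi\circ F^m|_1\le Cm2^{-m/2}|\phi|_1+C_m|\phi|_0 .
\end{align}

To compare $W$ with $W+h$, lift both to the plane. Let $P_i\supset W_i$ be the convex polygon of points with the same $m$ itineraries as $W_i$, and let $A_i$ be the linear part of $F^m$ there. Write $h=h_i+h_i'$, with $h_i'$ parallel to $W$ and $A_ih_i$ vertical. By (H1), $|h_i|,|h_i'|\le C|h|$ and $|A_ih_i|\le C2^{-m}|h|$.

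Match the segment $V_i=\{x\in W_i:x+h_i\in P_i\cap(W+h)\}$ with $V_i+h_i$. Their images under $F^m$ are translates by $A_ih_i$. So the matched integrals of $\phi\circ F^m$ differ in total by at most
\[
\sum_i\Lambda_i^{-1}|A_ih_i|^{1/4}|\phi|_2\le C2^{-m/4}|h|^{1/4}|\phi|_2 .
\]
Unmatched points of $W$ and $W+h$ lie within $C|h|$ of $E_m^+$ or of an endpoint. By transversality they form at most $C_m$ segments of length at most $C_m|h|$. By \eqref{eq:one} they contribute at most $C_m|h|^{1/2}|\phi|_1$. This is below $\frac14|h|^{1/4}|\phi|_1$ when $|h|$ is below a threshold depending on $m$. For larger $|h|$ use \eqref{eq:zero}.

Combining these bounds, we can fix $m$ so that $Q\phi=\phi\circ F^m$ satisfies $\|Q\phi\|\le\frac12\|\phi\|+C|\phi|_0$ for all Lipschitz $\phi$. Iteration gives
\begin{align}\label{eq:ly}
\|Q^j\phi\|\le2^{-j}\|\phi\|+C\sum_{i<j}2^{i-j}|Q^i\phi|_0\le C\|\phi\| .
\end{align}

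\medskip\noindent\textbf{Exponential decay.} Let $\mathcal B$ be the set of Lipschitz $\phi$ with $\|\phi\|\le1$ and $\int\phi\,\dd\mu=0$. We have
\[
|\phi-\phi*\rho_\epsilon|_0\le\epsilon^{1/4}\|\phi\|,\qquad\|\phi*\rho_\epsilon\|_{C^1}\le C(\epsilon)|\phi|_0 .
\]
The second bound follows by integrating by parts along parallel admissible segments. Thus $\mathcal B$ is totally bounded for $|\cdot|_0$.

For $\phi\in\mathcal B$, weak mixing gives a subsequence along which $Q^j\phi\to0$ weakly in $L^2$. Along it, $(Q^j\phi)*\rho_\epsilon\to0$ uniformly for each $\epsilon$. With \eqref{eq:ly} this gives $|Q^j\phi|_0\to0$ along the subsequence. By \eqref{eq:zero} and total boundedness, the convergence holds along the full sequence, uniformly on $\mathcal B$.

By \eqref{eq:ly} again, some power of $Q$ maps $\mathcal B$ into $\frac12\mathcal B$. So for Lipschitz $\Phi$ with mean zero there is $\theta<1$ with
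\begin{align}\label{eq:decay}
|\Phi\circ F^k|_0\le C\theta^k .
\end{align}

\medskip\noindent\textbf{The decomposition.} We use the following result \citep{gordin,volny}. Let $\mathcal F\subset F^{-1}\mathcal F$ be a $\sigma$-algebra and let $\Phi\in L^2$. If
\[
\sum_{k\ge0}\big\|\Ex[\Phi\circ F^k\cond\mathcal F]\big\|_2<\infty
\quad\text{and}\quad
\sum_{k\ge0}\big\|\Phi\circ F^{-k}-\Ex[\Phi\circ F^{-k}\cond\mathcal F]\big\|_2<\infty,
\]
then $\Phi$ has the decomposition stated in (v).

Let $\mathcal F$ be generated by the past itineraries. Its atoms are the unstable segments, on which $\Phi\circ F^{-k}$ oscillates by at most $C2^{-k}$. So the second series converges.

For the first series, let $\mathcal F_j$ be generated by the last $j$ itineraries. Its atoms are convex polygons on which $\mu$ has constant density. Divide each atom into parallel chords, in the direction that is the image of the horizontal under $F^j$. These chords are admissible, and their first $j$ backward iterates contract by at least $2$ per step. So the chord through $x$ has length at least $r^u(x)$.

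By \eqref{eq:decay}, the average of $\Phi\circ F^k$ over this chord is at most $C\min(1,\theta^k/r^u(x))$ in absolute value. Since $\mu\{r^u\le\epsilon\}\le C\epsilon$, Jensen's inequality gives $\|\Ex[\Phi\circ F^k\cond\mathcal F_j]\|_2^2\le C\theta^k$, uniformly in $j$. Letting $j\to\infty$ shows that the first series converges. \qed

\end{document}
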